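\documentclass[preprint,fleqn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sgn}{\mathrm{sgn}\,}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{Exact solution of the Bernoulli matching model with a periodic sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain the exact distribution of the length of the longest common subsequence in the Bernoulli matching model, for finite lengths $X,Y$, when the first sequence has an arbitrary period $N$ and the matches repeat with it. The case $N\ge X$ is the model with independent matches solved by Priezzhev and Sch\"utz. The same formula solves a problem about actual words: the comparison of $12\cdots N12\cdots N\cdots$ with a word of independent, identically distributed letters. The derivation uses an exclusion process on a ring with one second-class particle. For the Bernoulli model with fixed match probability $p$, fixed ratio $X/Y\in(p,1/p)$ and $Y$ proportional to $N^{3/2}$, we derive the limiting distribution from the finite-size result.
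\end{abstract}
\maketitle

\section{Introduction}

The length of the longest common subsequence (LCS) is a basic measure of the similarity of two sequences, and its statistics have been studied since the work of Chv\'atal and Sankoff \cite{CS}. Put $\eta_{u,j}=1$ if letter $u$ of the first sequence equals letter $j$ of the second, and $\eta_{u,j}=0$ otherwise. The LCS lengths of the prefixes satisfy
\begin{equation}
L_{u,j}=\max[L_{u-1,j},\,L_{u,j-1},\,L_{u-1,j-1}+\eta_{u,j}],\qquad L_{u,0}=L_{0,j}=0 .
\label{rec}
\end{equation}
In the Bernoulli matching (BM) model \cite{Boutet} the $\eta_{u,j}$ are independent with mean $p$. For $p<X/Y<1/p$, Sepp\"al\"ainen \cite{Sepp} found the leading term of $L_{X,Y}$,
\begin{equation}
Q_0=\frac{2\sqrt{pXY}-p(X+Y)}{1-p},
\label{Q0}
\end{equation}
and Majumdar and Nechaev \cite{MN} found Tracy--Widom fluctuations around it. Priezzhev and Sch\"utz \cite{PS} computed $\Xi^Q_{X,Y}=\Prob[L_{X,Y}\le Q]$ for all finite $X,Y$. The associated coloured vertex model is now known to converge to the Airy sheet \cite{ACH}.

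These results depend on the independence of the matches, whereas a repeated letter always produces a repeated column of $\eta$. The effect is strongest for a tandem repeat, that is, a periodic sequence. Algorithms for this case are discussed in \cite{Tiskin}. Bukh and Cox \cite{BC} compared a word of fixed period with a random word. They introduced a system of particles (``frogs'') on a ring and used it to determine the asymptotics of the LCS for long words. For a single period $12\cdots N$ the problem concerns increasing subsequences of a random word, and finite-size formulas are known \cite{TW}. We know of no such formula for an arbitrary number of periods.

In this paper we extend the solution of \cite{PS} to every period $N\ge1$. We assume that $\eta_{u+N,j}=\eta_{u,j}$ for $u\in\Z$, that different rows $j$ are independent, and that
\begin{equation}
\Prob[\eta_{u_1,j}=\dots=\eta_{u_k,j}=1]=\theta_{k,j}\,x_{u_1}\cdots x_{u_k}
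\label{model}
\end{equation}
whenever $u_1,\dots,u_k$ are distinct modulo $N$. Here $x_u=x_{u+N}>0$ and $\theta_{0,j}=1$. The rows enter the solution through
\begin{equation}
W_j(z_1,\dots,z_n)=\prod_{l=1}^{j}\sum_{k=0}^n\theta_{k,l}\,e_k(z_1,\dots,z_n),
\end{equation}
where $e_k$ is the elementary symmetric polynomial. There are two main examples.

(a) In the \emph{periodic BM model} the matches within one period are independent with mean $p$. Then $x_u=1$, $\theta_{k,j}=p^k$ and $W_Y=\prod_i(1+pz_i)^Y$. For $N\ge X$ this is the model of \cite{PS}.

(b) Let the first sequence be $12\cdots N12\cdots N\cdots$, and let the second have independent letters with probabilities $x_1,\dots,x_N$. Then $\theta_{1,j}=1$, $\theta_{k,j}=0$ for $k\ge2$, and $W_Y=(1+z_1+\dots+z_n)^Y$. This is a true LCS problem, with no correlations neglected.

Theorem 1 gives $\Xi^Q_{X,Y}$ for all models (\ref{model}) and all finite $X,Y,N$. Theorem 2 gives its limit in model (a), for fixed $p$ and $X/Y\in(p,1/p)$, when $Y$ is proportional to $N^{3/2}$.

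The closest earlier formulas are those for exclusion processes with one species on a ring \cite{Pri,Prolhac,BL,Liao}; see \cite{ACS} for their space-time scaling limit. In our setting such formulas describe one value of the Legendre transform of $m\mapsto L_{X+mN,Y}$. To recover $L_{X,Y}$ we need two neighbouring values jointly, and this leads to a second-class particle. We borrow the sum over windings from \cite{Pri,BL}, the extra spectral parameter from the nested Bethe ansatz \cite{DE,Cantini}, and the splitting of Bethe roots into two groups from \cite{BL}. The new step is an explicit solution of the initial value problem with the second-class particle. It requires no assumption on the completeness of Bethe states.

\section{Mapping of the periodic model to an exclusion process}

Put $H_j(u)=u-L_{u,j}$ for $u\ge0$ and $H_j(u)=0$ for $u<0$. The increments of $H_j$ are $0$ or $1$. Fix $0\le Q<X$ and set $a=X-Q$, so that $\Xi^Q_{X,Y}=\Prob[H_Y(X)\ge a]$.

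Periodicity implies
\begin{equation}
H_Y(u+N)+H_Y(u-N)\ge 2H_Y(u).
\label{convex}
\end{equation}
To see this for $u\ge N$, draw optimal alignments for the column ranges $(0,u+N]$ and $(N,u]$ as paths in the planar graph of (\ref{rec}). The paths share a vertex. Exchanging their tails gives paths for $(0,u]$ and $(N,u+N]$, so $L_{u+N,Y}+L_{u-N,Y}\le2L_{u,Y}$. For $0\le u<N$, cutting the columns at $u$ and $N$ gives $L_{u+N,Y}\le2L_{u,Y}+N-u$, which is (\ref{convex}). For $u<0$ the right side of (\ref{convex}) vanishes.

For $0\le n\le N$ define
\begin{equation}
J_n=\min_{m\in\Z}\,[H_Y(X+mN)-nm],\qquad A_n=\{J_n\ge a\}.
\end{equation}
The sequence $J_n$ is concave, $J_0=0$, and $J_n\le H_Y(X)$. By (\ref{convex}), equality holds for $n=H_Y(X+N)-H_Y(X)$. Thus the $n$ for which $A_n$ occurs form an interval. It does not contain $0$, and it is nonempty exactly when $H_Y(X)\ge a$. Decomposing according to its left end, we get
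\begin{equation}
\Xi^Q_{X,Y}=\sum_{n=1}^N\Prob[A_n\setminus A_{n-1}].
\label{decomp}
\end{equation}

We now fix $n\ge1$ and describe one term of (\ref{decomp}) by particles. A \emph{configuration} is an integer sequence $\mathbf u=(u_c)_{c\in\Z}$ with $u_{c+n}=u_c+N$, together with a marked label $c_*\in\Z$. It is \emph{proper} if $\mathbf u$ is strictly increasing. Put
\begin{equation}
d(c)=\lceil (c_*-c)/n\rceil,\qquad \lambda(c)=c+d(c).
\end{equation}
Congruences of labels are taken modulo $n$. The increment $\lambda(c+1)-\lambda(c)$ is $0$ if $c+1\equiv c_*$ and $1$ otherwise, so $\lambda$ counts the unmarked particles. Define
\begin{align}
\Phi_j(\mathbf u)&=\Prob[H_j(u_c)\ge c\text{ for all }c],\\
\Psi_j(\mathbf u,c_*)&=\Prob[H_j(u_c)\ge c\text{ for all }c,\ H_j(u_c)<\lambda(c)\text{ for some }c].
\end{align}
We are interested in the periodic step configuration
\begin{equation}
u_{a-n+k}=X-n+k\quad(1\le k\le n),\qquad c_*=a-n+1 .
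\label{step}
\end{equation}
For it, the inequality at the last particle $X+mN$ of a block implies those in the rest of the block. This particle has $c=a+nm$ and $\lambda(c)=a+(n-1)m$. Hence $\Phi_Y=\Prob[A_n]$ and $\Psi_Y=\Prob[A_n\setminus A_{n-1}]$.

Let $\mathbf u^c$ be obtained from $\mathbf u$ by lowering all $u_{c'}$ with $c'\equiv c$ by one. Both $F=\Phi$ and $F=\Psi$ satisfy
\begin{align}
F_j(\mathbf u,c_*)&=\mathrm E\,F_{j-1}\big((u_c-\eta_{u_c,j})_c,\,c_*\big)&&\text{if $\mathbf u$ is proper},\label{free}\\
F_j(\mathbf u,c_*)&=F_j(\mathbf u^c,c_*)&&\text{if }u_c=u_{c+1},\ c_*\not\equiv c+1,\label{bc1}\\
F_j(\mathbf u,c_*)&=F_j(\mathbf u,c_*-1)&&\text{if }u_c=u_{c+1},\ c_*\equiv c+1.\label{bc2}
\end{align}
Indeed, iterating (\ref{rec}) along a row gives
\[
H_j(u)=\min\Big[H_{j-1}(u),\ \min_{v\le u,\ \eta_{v,j}=1}\big(H_{j-1}(v-1)+u-v\big)\Big].
\]
Let $b$ be any function on $\Z$ with increments $0$ or $1$. It follows that $H_j\ge b$ if and only if $H_{j-1}(v-\eta_{v,j})\ge b(v)$ for all $v$. Apply this to $b(v)=\max\{c:u_c\le v\}$ and to $\lambda(b(v))$. Only the conditions at the sites $u_c$ matter, and independence of the rows gives (\ref{free}).

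Equation (\ref{bc1}) holds because $H_j(u)\ge k+1$ implies $H_j(u-1)\ge k$. In (\ref{bc2}), lowering $c_*$ lowers $\lambda$ by one on the class of $c$ and changes nothing else. The old inequality at $c$ is still imposed at $c+1$, so the event is the same.

These equations describe an exclusion process on a ring. A particle on a match jumps to the left and pushes its neighbours. The marked particle is of second class: in a collision it is the one that moves on. In example (b) this is a two-species projection of the frog dynamics of \cite{BC}.

The equations determine $F_j$ on proper configurations from $F_0$. After the jumps in (\ref{free}), a tie $u_c=u_{c+1}$ can occur only if $n\ge2$, particle $c+1$ has moved and particle $c$ has not. We remove it by (\ref{bc1}), preceded by (\ref{bc2}) if necessary. Any new tie is of the same kind. Each class moves at most once, so a proper configuration is reached.

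It remains to record the initial values. For proper $\mathbf u$ let $c_0=\max\{c:u_c\le0\}$. Since $H_0(u)=\max(u,0)$, and $u_c\ge c-c_0$ for $c>c_0$,
\begin{equation}
\Phi_0=\mathbf 1[c_0\le0],\qquad \Psi_0=\mathbf 1[c_0\le0]\,\mathbf 1[\lambda(c_0)\ge1].
\label{init}
\end{equation}

\section{Distribution of the LCS for finite lengths and period}

Throughout, each contour integral includes a factor $1/(2\pi\mathrm i)$. Define $P_u(z)$ for $u\in\Z$ by
\begin{equation}
P_0=1,\qquad P_u(z)=(1+z/x_u)P_{u-1}(z).
\end{equation}
An affine permutation is a bijection $\pi$ of $\Z$ with $\pi(i+n)=\pi(i)+n$ and $\sum_{i=1}^n(\pi(i)-i)=0$. Its sign is that of the induced permutation modulo $n$. Our ansatz is
\begin{equation}
G_j(\mathbf u,c_*;w)=\sum_\pi\sgn\pi\oint_\gamma\!\cdots\!\oint_\gamma W_j(z)\prod_{i=1}^n
\frac{z_i^{\pi(i)-i}\,(1-wz_i)^{d(\pi(i))}}{P_{u_{\pi(i)}}(z_i)}\,\frac{dz_i}{z_i}.
\label{ansatz}
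\end{equation}
The contour $\gamma$ consists of small \emph{clockwise} circles around the points $-x_u$, leaving $0$ and $1/w$ outside. For $u\le0$ the function $1/P_u$ is a polynomial. Only the finitely many $\pi$ with $u_{\pi(i)}\ge1$ for $1\le i\le n$ therefore contribute, and $G_j$ is rational in $w$. We claim that on proper configurations
\begin{equation}
\Phi_j=G_j\big|_{w=0},\qquad \Psi_j=\oint_{|w|\ \rm large}G_j\,\frac{dw}{w}.
\label{claim}
\end{equation}

We first check that $G_j$ satisfies (\ref{free})--(\ref{bc2}) for every $w$. For $\eta\in\{0,1\}$ we have $1/P_{u-\eta}=(1+\eta z/x_u)/P_u$. In a proper configuration the sites $v_i=u_{\pi(i)}$ are distinct modulo $N$, so (\ref{model}) gives
\[
\mathrm E\prod_{i=1}^n(1+\eta_{v_i,j}z_i/x_{v_i})=\sum_k\theta_{k,j}e_k(z).
\]
This proves (\ref{free}).

Now let $u_c=u_{c+1}$, and let $i,l\in\{1,\dots,n\}$ satisfy $\pi(i)\equiv c$ and $\pi(l)\equiv c+1$. The difference $G_j(\mathbf u^c,c_*)-G_j(\mathbf u,c_*)$ is the sum (\ref{ansatz}) with an extra factor $z_i/x_{u_c}$. In the case of (\ref{bc2}), the difference $G_j(\mathbf u,c_*)-G_j(\mathbf u,c_*-1)$ is the sum for $c_*-1$ with an extra factor $-wz_i$. In both sums the marked label is not congruent to $c+1$, so $d(c+nm)=d(c+1+nm)$ for all $m$. Replace $\pi(i)$ by $\pi(i)+1$ and $\pi(l)$ by $\pi(l)-1$. This involution reverses the sign. It preserves the integrand, because the extra factor passes from $z_i$ to $z_l$. Both differences vanish.

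Next we check (\ref{init}). The contributing permutations have the form
\begin{equation}
\pi(i)=c_0+\sigma(i)+nm_i,\qquad \sigma\in S_n,\quad m_i\ge0,\quad \sum_i m_i=-c_0 .
\label{contr}
\end{equation}
If $c_0>0$ there are none, as required. Let $c_0\le0$.

At $w=0$ the integrand is $O(z_i^{-2})$ at infinity, since $u_{\pi(i)}\ge\pi(i)$. Each integral equals the residue at $0$, which vanishes unless $\pi(i)\le i$. Only the identity survives, and $G_0|_{w=0}=1$.

If $\lambda(c_0)\ge1$, then (\ref{contr}) gives
\[
d(\pi(i))\ge d(c_0)-1-m_i\ge\lambda(c_0)-1\ge0 .
\]
So $G_0$ is a polynomial in $w$, and the $w$-integral in (\ref{claim}) equals $G_0|_{w=0}=1$.

If $\lambda(c_0)\le0$, then $\lambda(c)\le c-c_0\le u_c$ for $c>c_0$, and the integrand is again $O(z_i^{-2})$. For large $w$ we may replace $\gamma$ by the counterclockwise circle $|z|=2/|w|$. Substitute $z_i=y_i/w$. The powers of $w$ cancel, and $P_u(y/w)\to1$ as $w\to\infty$. Summing over the $m_i$ with weights $q^{m_i}$, we see that the limit of $G_0$ is, up to sign, the coefficient of $q^{-c_0}$ in
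\begin{equation}
\det\left[\oint_{|y|=2}\frac{y^{c_0+k-i-1}(1-y)^{d(c_0+k)+1}}{1-y-qy^n}\,dy\right]_{i,k=1}^n .
\label{rank}
\end{equation}
The integrand has degree $\lambda(c_0+k)-i-n\le-2$ at infinity, because $\lambda(c_0+k)\le\lambda(c_0)+n-1$. For small $q\ne0$ it has $n-1$ simple poles outside the circle, and each contributes a matrix of rank one. Hence (\ref{rank}) vanishes. Thus $G_0\to0$ as $w\to\infty$, and the $w$-integral is zero. This completes the proof of (\ref{claim}).

Finally we insert the configuration (\ref{step}). Write $\pi(i)=a-n+\sigma(i)-nd_i$ with $\sigma\in S_n$. Then
\[
d(\pi(i))=d_i,\qquad \sum_i d_i=a-n,\qquad \sgn\pi=(-1)^{(n-1)a}\sgn\sigma .
\]
After extracting $\prod_i z_i^{a-n-nd_i+1-i}/P_{X-Nd_i}(z_i)$, the sum over $\sigma$ becomes
\[
\det\Big[z_i^{k-1}\prod_{v=X-n+k+1}^{X}(1+z_i/x_v)\Big]_{i,k=1}^n=\det[z_i^{k-1}],
\]
by triangular column operations. Symmetrizing over the pairs $(z_i,d_i)$ replaces $\det[z_i^{k-1}]\prod_iz_i^{1-i}$ by $\frac1{n!}\prod_{i\ne l}(1-z_i/z_l)$. The $w$-integral produces the Laurent polynomial
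\begin{equation}
\Theta_{\mathbf d}(z)=\oint_{|w|\ \rm large}\prod_{i=1}^n(1-wz_i)^{d_i}\frac{dw}w
=\sum_{\substack{k_1,\dots,k_n\ge0\\ \sum k_i=\sum d_i}}\ \prod_{i=1}^n\binom{d_i}{k_i}z_i^{d_i-k_i},
\end{equation}
which vanishes for $n>a$. Together with (\ref{decomp}) this proves the main result.

\medskip\noindent{\bf Theorem 1.} {\it For every $N$-periodic model with independent rows satisfying (\ref{model}), all $X,Y\ge1$ and $0\le Q<X$, with $a=X-Q$,}
\begin{multline}
\Xi^Q_{X,Y}=\sum_{n=1}^{\min(N,a)}\frac{(-1)^{(n-1)a}}{n!}
\sum_{\substack{\mathbf d\in\Z^n,\ d_i<X/N\\ d_1+\dots+d_n=a-n}}
\oint_\gamma\!\cdots\!\oint_\gamma W_Y(z)\,\Theta_{\mathbf d}(z)\\
\times\prod_{i\ne l}\Big(1-\frac{z_i}{z_l}\Big)\prod_{i=1}^n\frac{z_i^{\,a-n-nd_i}}{P_{X-Nd_i}(z_i)}\,\frac{dz_i}{z_i}.
\label{main}
\end{multline}

All sums in (\ref{main}) are finite. If $N\ge X$, the restrictions force $n=a$ and $\mathbf d=0$. In model (a) we then obtain
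\begin{equation}
\Xi^Q_{X,Y}=\det\left[\oint_\gamma z^{k-i-1}\frac{(1+pz)^Y}{(1+z)^X}\,dz\right]_{i,k=1}^{X-Q},
\end{equation}
a determinantal form of the distribution computed in \cite{PS}. At the other extreme, $N=1$ gives $\oint_\gamma(1+pz)^Y(1+z)^{-Q-1}dz/z$. This is the binomial distribution function, as it should be when all columns are equal.

\section{Thermodynamic limit}

We now restrict to model (a). Fix $p\in(0,1)$ and $\kappa\in(p,1/p)$, and put
\begin{equation}
\rho=\frac{1-\sqrt{p/\kappa}}{1-p},\qquad \tau=\frac{\sqrt{p\kappa}-p}{1-p},\qquad M=\sqrt{N\rho(1-\rho)} .
\end{equation}
Then $0<\tau<\rho<1$ and $\kappa\rho(1-\rho)=\tau(1-\tau)$. With $Q_0$ from (\ref{Q0}), we let $N\to\infty$ with
\begin{equation}
\tau(1-\tau)(\rho-\tau)\frac{Y}{M^3}\to t\in(0,\infty),\qquad X=\lfloor\kappa Y\rfloor,\qquad Q=\lfloor Q_0+\chi M\rfloor .
\label{scaling}
\end{equation}
Thus $a=(\kappa\rho-\tau)Y-\chi M+O(1)$, which is much larger than $N$. We rewrite the exact solution in terms of Bethe roots, take the limit for one $n$, and then sum over $n$.

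\subsection{Sum over Bethe roots}

Let $2\le n<N$, $D=a-n$ and $\epsilon=(-1)^{(n-1)D}$. For the linear function $\ell(z)=q(1-wz)$ put
\begin{gather*}
f(z)=\frac{z^a(1+pz)^Y}{(1+z)^X},\qquad g(z)=\frac{z^n}{(1+z)^N},\qquad R=\frac{\ell}{g},\\
\varphi=z^{-n}f,\qquad B(z)=z^n(1-R)=z^n-\ell(z)(1+z)^N .
\end{gather*}
Write $G(w)$ for (\ref{ansatz}) with $j=Y$ and the configuration (\ref{step}). The calculation preceding Theorem 1 shows that $\epsilon G(w)$ is the coefficient of $q^D$ in $\det[\oint_\gamma z^{k-i-1}\varphi\sum_{d\le X}R^d\,dz]$. For large $q$ the geometric series equals $R^{X+1}/(R-1)$. Taking residues and using the Cauchy--Binet formula, we get
\begin{equation}
G(w)=\epsilon\oint\frac{dq}{q^{D+1}}\sum_{|I|=n}\wt(I),\qquad
\wt(I)=\prod_{\substack{z,z'\in I\\ z\ne z'}}(z-z')\prod_{z\in I}\frac{\varphi(z)}{B'(z)} .
\label{roots}
\end{equation}
Here $I$ runs over subsets of the $N$ roots of $B$ near $-1$. For $w\ne0$ there is one further root $s$, near $1/w$.

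The only finite pole of $G$ is $w=-1$. By (\ref{claim}),
\[
\Prob[A_n\cap A_{n-1}]=-\oint_{|w+1|=1/10}G(w)\frac{dw}w .
\]
The sum of $\wt(I)$ over $n$-subsets of all $N+1$ roots is analytic in $w$ inside this circle, since it is the same determinant with $\gamma$ enlarged to $|z+1|=1/2$. We may therefore replace the sum in (\ref{roots}) by minus the sum over $I\ni s$. Write
\[
\sum_{I\ni s}\wt(I)=\frac{\varphi(s)}{B'(s)}\,Z,\qquad \ell(z)=g(s)+b(z-s),
\]
and use $(s,b)$ as variables in place of $(w,q)$. Up to sign, $Z$ is a Hankel determinant of order $n-1$. Its entries are the sums of the residues of $z^k(z-s)^2\varphi/B$, $k\ge0$, at the roots of $B$. Since $B(-1)\neq0$, it is analytic for $b\ne0$ and $s\ne-1$.

At fixed $q$, differentiating $B(s)=0$ gives $dw/(wB'(s))=ds/(bs(1+s)^N)$. At fixed $s$ we have $q=g(s)-bs$ and $dq=-s\,db$. Hence $-\Prob[A_n\cap A_{n-1}]$ is the residue at $s=-1$ of
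\begin{equation}
\frac{\epsilon\,\varphi(s)}{(1+s)^N}\oint\frac{Z}{(g(s)-bs)^{D+1}}\,\frac{db}b ,
\label{Is}
\end{equation}
where the $b$-contour surrounds $0$ and $g(s)/s$.

The only other finite singularity of (\ref{Is}) is a simple pole at $s=0$. There $B=z[z^{n-1}-b(1+z)^N]$, and $Z$ is $(-1)^{n-1}$ times the sum in (\ref{roots}) for $n-1$ particles, with $w=0$ and $q=b$. The residue is the coefficient of $b^{D+1}$ in that sum, multiplied by $\epsilon(-1)^{D+n}=(-1)^{(n-2)(D+1)}$. It therefore equals $\Prob[A_{n-1}]$. So the integral of (\ref{Is}) around both $0$ and $-1$ is $\Prob[A_{n-1}\setminus A_n]$.

We now split the roots as in \cite{BL}. Let $\Gamma$ be a contour around $0$ that leaves $(-\infty,-1]$ outside, and let $\Gamma'$ surround $\Gamma$. Suppose that $|R|<1$ on and between them. By Rouch\'e's theorem the set $U$ of roots inside $\Gamma$ has $n$ elements. Let $V_-$ be a region inside $\Gamma$ that contains $U$ and avoids $0$. Let $V_+$ be a region outside $\Gamma'$ that contains the other roots and avoids $-1$. With $\Lambda=\log(1-R)$, define
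\begin{gather}
E(z)=\int_\Gamma\frac{\Lambda(y)\,dy}{y-z},\qquad
d\mu_\pm(z)=\frac{(f(z)e^{-2E(z)})^{\pm1}}{R(z)-1}\,dz\quad\text{on }\partial V_\pm,\nonumber\\
\mathcal A=-\int_\Gamma\Lambda\frac{f'}f\,dy+\int_\Gamma\int_{\Gamma'}\frac{\Lambda(y)\Lambda(y')}{(y-y')^2}\,dy'dy,\nonumber\\
\cZ[f,R]=e^{\mathcal A}\sum_{k\ge0}\frac1{k!^2}\int\Big(\det\Big[\frac1{v_i-y_l}\Big]_{i,l=1}^k\Big)^2\prod_{i=1}^kd\mu_+(v_i)\,d\mu_-(y_i).
\label{Z}
\end{gather}
The boundaries $\partial V_\pm$ are positively oriented. Let $\cZ_s[f,R]$ be the same series with the $k$th term multiplied by $k$, and with the integration over $v_1$ replaced by evaluation at $v_1=s$ with weight $f(s)e^{-2E(s)}$.

To relate these series to (\ref{roots}), let $B_U=\prod_{y\in U}(z-y)$. Then $B_U=z^ne^{-E}$ outside $\Gamma$ and $B/B_U=e^E$ inside. Consequently
\[
\wt(U)=\prod_{y\in U}\varphi(y)e^{-E(y)},\qquad \prod_{y\in U}y=(-1)^{n-1}\ell(0)e^{-E(0)} .
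\]
For $h$ analytic and nonzero inside $\Gamma$, the argument principle and integration by parts give $\prod_{y\in U}h(y)=h(0)^n\exp(-\int_\Gamma\Lambda\,h'/h)$. Taking $h=z^{-D}\varphi e^{-E}$ yields $\epsilon\,\wt(U)=\ell(0)^De^{\mathcal A}$.

Let $I$ be obtained from $U$ by replacing $y_1,\dots,y_k$ with outer roots $v_1,\dots,v_k$. By Lagrange interpolation, the ratio of the two Vandermonde determinants is $\pm\det[B_U(v_i)/((v_i-y_l)B_U'(y_l))]$. Since $B'=-z^nR'$ at a root,
\[
\frac{\wt(I)}{\wt(U)}=\Big(\det\Big[\frac1{v_i-y_l}\Big]\Big)^2\prod_{i=1}^k\frac{f(v_i)e^{-2E(v_i)}}{R'(v_i)}\,\frac{e^{2E(y_i)}}{f(y_i)R'(y_i)} .
\]
These are the residues of (\ref{Z}). Multiple roots are covered by continuity. From (\ref{roots}) at $w=0$, whose integrand is analytic for $q\ne0$, and from (\ref{Is}) we obtain
\begin{align}
\Prob[A_n]&=\oint\frac{dq}q\,\cZ[f,q/g],\label{one}\\
\Prob[A_{n-1}\setminus A_n]&=\oint ds\oint\frac{db}b\,\frac{g(s)}{bs-g(s)}\,\cZ_s[f,\ell/g].\label{two}
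\end{align}

\subsection{Limit of a single term}

Let $(n-\rho N)/M\to\nu$. The critical point $z_n=n/(N-n)$ of $g$ tends to $z_c=\rho/(1-\rho)$. Equations (\ref{one}) and (\ref{two}) are unchanged if $f$ is rescaled, or if $g$ and $\ell$ are rescaled together. We normalize $f(z_n)=g(z_n)=1$.

The function $\log g$ is the Schwarz--Christoffel map of the upper half plane onto the strip $-(N-n)\pi<\Im\log g<n\pi$, slit along $(-\infty,0]$. Thus
\[
g(z)=e^{-\zeta^2/2}
\]
defines a conformal coordinate $\zeta$ on $\mathbb C\setminus(-\infty,0]$, increasing on the positive axis. Its range is $|\Re\zeta\,\Im\zeta|<n\pi$ in the left half plane and $|\Re\zeta\,\Im\zeta|<(N-n)\pi$ in the right. Conjugate boundary points represent the same negative $z$, so curves symmetric under conjugation close up in the $z$-plane.

Up to constants, $Y^{-1}\log f$ and $N^{-1}\log g$ tend to
\[
S=(\kappa\rho-\tau)\log z+\log(1+pz)-\kappa\log(1+z),\qquad T=\rho\log z-\log(1+z).
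\]
Using $\tau=pz_c/(1+pz_c)$, one finds
\[
S(z_ce^y)-S(z_c)=\tau(1-\tau)(\rho-\tau)y^3/3+O(y^4).
\]
For bounded $\zeta$ we have $M(z-z_n)\to z_c\zeta$ and $M\log(z/z_c)\to\zeta+\nu$. Therefore
\begin{equation}
f(z)\to f_\nu(\zeta)=\exp\big[t\zeta^3/3+t\nu\zeta^2-(\chi-t\nu^2)\zeta\big].
\label{fnu}
\end{equation}

We also need a global bound. The numerator of $S'$ is a quadratic with a double zero at $z_c$, so
\[
\frac{dS}{dT}=-c\,\frac{z-z_c}{1+pz},\qquad c>0 .
\]
This has negative imaginary part in the upper half plane. Hence, in the limiting coordinate, $\Re S$ decreases strictly along the rays $\arg\zeta=\pm\pi/4$ and increases strictly along $\arg\zeta=\pm3\pi/4$. Use Taylor's formula for $|\zeta|$ below a small multiple of $M$, and compactness for the remaining values, which are $O(M)$. For small $\delta\in(0,1/4)$ we obtain
\begin{equation}
|f|^{\pm1}\le Ce^{-c|\zeta|^3}\qquad\text{if }\pm\Re\zeta>0,\quad|\Re\zeta^2|\le2\delta|\zeta|^2 .
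\label{decay}
\end{equation}
Here and below $c,C$ are positive constants independent of $N$.

We choose
\begin{gather}
V_\pm=\{\pm\Re\zeta>0,\ \ 2-\delta|\zeta|^2<\Re\zeta^2<K+\delta|\zeta|^2\},\nonumber\\
\Gamma:\ \Re\zeta=-\tfrac12|\Im\zeta|,\qquad \Gamma':\ \Re\zeta=\tfrac12(1+|\Im\zeta|),
\label{contours}
\end{gather}
with $\Gamma,\Gamma'$ oriented upward. On these four sets $|\zeta|=O(M)$, so $z$ stays away from $0,-1,\infty$. By compactness, $M|z-z_n|$ is comparable to $|\zeta|$ there and $M|dz/d\zeta|\le C$. The mutual distances of the four sets in the $z$-plane are at least $c/M$. In the region between $V_-$ and $V_+$ we still have $M|z-z_n|\le C|\zeta|$. For large $N$ these constants do not depend on $K$.

In (\ref{two}) let $s$ run upward along $\Re\zeta^2=r^2$, $\Re\zeta>0$, where $2<r^2<K$. This curve lies in $V_+$ and surrounds $0$ and $-1$. Let $|b|=\varepsilon/|s-z_n|$. We fix $\varepsilon$ small, then $r$ large, then $K$ large, and check that the roots lie where they should.

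Between $V_-$ and $V_+$, provided $e^{-r^2/2}\le\varepsilon$, we have $|\ell|\le C\varepsilon(1+|\zeta|)$. For small $\varepsilon$ this gives
\begin{equation}
|R|\le\tfrac12e^{-\delta|\zeta|^2/4}.
\label{small}
\end{equation}
In the remaining region $\Re\zeta^2\ge K+\delta|\zeta|^2$, we have $|z-s|\ge c|s-z_n|$ with $c$ independent of $r$ and $K$. Indeed, the gradient of $\Re\zeta^2=-2\log|g|$ near $s$ is $O(N|z-z_n|)$. If $|z-s|<c|s-z_n|$ with $c$ small, it would follow that $\Re\zeta^2\le r^2+\delta|\zeta|^2$. Hence in this region $|\ell|\ge c\varepsilon-e^{-r^2/2}\ge c\varepsilon/2$ for large $r$, and $|R|\ge2$ for large $K$.

So all roots lie in $V_-\cup V_+$, and $|R-1|\ge1/2$ on $\partial V_\pm$. For large $r$ we also have $|bs|\ge2|g(s)|$, so the $b$-contour is admissible. The same bounds on $R$ hold in (\ref{one}) with $|q|=\varepsilon$.

We can now pass to the limit. On $\Gamma$ we have $d\log f/d\zeta=O(1+|\zeta|^2)$, so (\ref{small}) bounds $\mathcal A$. It also bounds $E$ on $V_\pm$. In the coordinate $\zeta$ the powers of $M$ cancel in $\cZ$, while one factor $M/z_c$ remains in $\cZ_s$. Apart from this factor, (\ref{decay}) and Hadamard's inequality bound the $k$th terms by $C^{k+1}k^k/k!^2$. In $\cZ_s$ there is a further factor $e^{-c|\zeta(s)|^3}$. Finally, $|g(s)/(bs-g(s))|\le C|\zeta(s)|/M$.

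Put $b=\beta M/z_c$, and write $s$ again for $\zeta(s)$. Dominated convergence gives
\begin{align}
\Prob[A_n]&\to\oint_{|q|=\varepsilon}\frac{dq}q\,\cZ\big[f_\nu,\,qe^{\zeta^2/2}\big],\label{lim1}\\
M\,\Prob[A_{n-1}\setminus A_n]&\to\psi_t(\nu,\chi),\label{lim2}
\end{align}
where
\begin{equation}
\psi_t(\nu,\chi)=\int_{\substack{\Re s^2=r^2\\ \Re s>0}}ds\,e^{-s^2/2}\oint_{|\beta|=\varepsilon/|s|}\frac{d\beta}{\beta^2}\,
\cZ_s\Big[f_\nu,\ \big(e^{-s^2/2}+\beta(\zeta-s)\big)e^{\zeta^2/2}\Big].
\label{psi}
\end{equation}
In these limits (\ref{Z}) is read in the $\zeta$-plane, with the unbounded contours (\ref{contours}). The same bounds show that $\psi_t$ is continuous. Since the sequence $n$ was arbitrary, (\ref{lim2}) holds uniformly for bounded $\nu$.

\subsection{Sum over the number of particles}

Call the limit (\ref{lim1}) at $\nu=0$ $F^{\rm ring}_t(\chi)$. Expanding the logarithms gives
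\[
\mathcal A=-\frac{\chi\,\mathrm{Li}_{3/2}(q)+t\,\mathrm{Li}_{5/2}(q)}{\sqrt{2\pi}}+\frac1{2\pi}\sum_{k,l\ge1}\frac{q^{k+l}}{(k+l)\sqrt{kl}},
\]
and the series in (\ref{Z}) is a Fredholm determinant on the roots of $e^{-\zeta^2/2}=q$. This is the formula of Baik and Liu for the limiting distribution function of the totally asymmetric exclusion process on a ring, with step initial condition, time parameter $t$ and location parameter $0$ \cite{BL,BL2,BLS}. The only fact we take from these papers is that it is a distribution function, with limits $0$ and $1$ at $-\infty$ and $+\infty$.

If $2t\nu$ is an integer, the factor $e^{t\nu\zeta^2}$ in (\ref{fnu}) has the same value at all roots, so it cancels between $\mu_+$ and $\mu_-$. Its contribution to $\mathcal A$ vanishes by parity. For such $\nu$ the limit (\ref{lim1}) is $F^{\rm ring}_t(\chi-t\nu^2)$.

Fix such a $\nu>0$, and put $n_0=\lfloor\rho N\rfloor$ and $n_\pm=n_0\pm\lfloor\nu M\rfloor$. We now decompose according to the right end of the interval $\{n:J_n\ge a\}$. The difference
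\begin{equation}
\Xi^Q_{X,Y}-\sum_{n=n_-+1}^{n_+}\Prob[A_{n-1}\setminus A_n]
\label{rest}
\end{equation}
is the probability that this right end exists and lies outside $[n_-,n_+)$. Let $a'\le a$ correspond to some $\chi'\ge\chi$. On this event, concavity of $J_n$ implies that $J_{n_0}<a'$, or $J_{n_-}\ge a'$, or $J_{n_+}\ge a'$. The upper limit of (\ref{rest}) is therefore at most
\begin{equation}
1-F^{\rm ring}_t(\chi')+2F^{\rm ring}_t(\chi'-t\nu^2).
\label{tail}
\end{equation}
This tends to zero when first $\nu$ and then $\chi'$ tend to infinity. By (\ref{lim2}), the sum in (\ref{rest}) converges to the integral of $\psi_t\ge0$ over $[-\nu,\nu]$. So $\Xi^Q_{X,Y}$ converges to the integral over the real line. Since (\ref{tail}) is uniform in $\chi\le\chi'$, the limit is continuous in $\chi$.

No mass escapes to infinity. Outside an event whose limiting probability is at most (\ref{tail}), we have $J_{n_\pm}<J_{n_0}$. Concavity then gives
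\[
J_{n_0}\le H_Y(X)\le2J_{n_0}-\min(J_{n_-},J_{n_+}),
\]
and the three variables $(J_n-X+Q_0)/M$, $n=n_0,n_\pm$, are tight. We have proved the following.

\medskip\noindent{\bf Theorem 2.} {\it In the periodic BM model with fixed $p\in(0,1)$ and $\kappa\in(p,1/p)$, under the scaling (\ref{scaling}),
\begin{equation}
\lim_{N\to\infty}\Prob[L_{X,Y}\le Q_0+\chi M]=F_t(\chi)=\int_{-\infty}^{\infty}\psi_t(\nu,\chi)\,d\nu
\label{limit}
\end{equation}
for every real $\chi$. Here the $\nu$-integral is an ordinary real integral, and $\psi_t$ is given by (\ref{psi}), with $\delta$ and then $\varepsilon$ sufficiently small, and $r$ and then $K$ sufficiently large. The function $F_t$ is a continuous distribution function.}
\medskip

The left side of (\ref{limit}) does not involve the contour parameters, and one choice of them serves any two pairs $(p,\kappa)$. Hence $F_t$ depends on the model only through $t$.

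\section{Conclusions}

The Bernoulli matching model remains exactly solvable when one sequence is periodic and the resulting correlations are kept. Convexity in the number of periods reduces the distribution of the LCS to exclusion processes on a ring with one second-class particle, and their solution gives the finite formula (\ref{main}). It contains the distribution of \cite{PS} as the case $N\ge X$. It also gives the exact law of the LCS of an i.i.d.\ word with a periodic word whose period consists of distinct letters.

For the Bernoulli model with fixed $p$ and $X/Y\in(p,1/p)$, and a period of order $Y^{2/3}$, the fluctuations are of order $Y^{1/3}$ and follow the one-parameter family (\ref{limit}). By analogy with the ring \cite{BLS} we expect this family, suitably rescaled, to approach the Tracy--Widom law as $t\to0$ and a Gaussian law as $t\to\infty$. We have not proved these two limits. For actual words, periods that contain a repeated letter fall outside (\ref{model}), and we have no exact formula for them.

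\end{document}
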